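# The smallest coordinator for horizon-independent Jacobi iterations in hierarchical model predictive control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many variables a coordinator must handle for the parallel input updates in hierarchical model predictive control to converge at a rate independent of the prediction horizon. Both the local quadratic costs and the coordination law may be chosen freely. For every linear plant, the answer is a dimension formula in the subspaces that the individual subsystems can reach. With too few variables the number of iterations grows exponentially in the horizon, and we find the exact exponent. If a mode on the unit circle is shared between subsystems, no fixed number of variables suffices, and we find the sharp polynomial trade-off. The same subspaces govern whether cost weights exist for which the ordinary Jacobi iteration converges at all horizons.

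## I. Introduction

Distributed model predictive control (MPC) often eliminates the states and lets each subsystem optimize its own input sequence while the others are held fixed [1]–[3]. Doan, Keviczky and De Schutter [1] use this Jacobi iteration as the inner loop of a dual method, with a coordinator that prices the coupled constraints. They bound the number of inner iterations under a weak coupling condition on the Hessian. The Hessian changes with the horizon $N$, however, and we will see that arbitrarily weak physical coupling can make the iteration diverge at long horizons. A coordinator is already present, so it is natural to let it assist the inner loop. *How many variables does it need to make the convergence rate independent of $N$?*

The spectrum of the condensed Hessian has been studied for centralized MPC [4], and horizon-independent bounds and preconditioners are available for stable or prestabilized plants [5]. Prestabilization [6] makes the input bounds depend on the state, so in a coupled plant they cease to be local. The cooperative models of [3], [7] assign each block of the state to the input of one subsystem, which excludes the effect studied here.

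In numerical linear algebra, block Jacobi is known to be nearly optimal among block-diagonal preconditioners [8]. For a *given* first-level matrix, good or optimal low-rank corrections come from an eigenvalue problem [9]–[11]. We optimize the block-diagonal part and the correction together, and obtain matching upper and lower bounds for every plant. With $M$ subsystems, this can reduce the required rank by a factor $M-1$ compared with the best correction of the Jacobi matrix. Corrections of mixed sign can require arbitrarily fewer variables than corrections of either fixed sign. The minimal number extends to subspaces the hybrid rank of electrical network theory [12], [13].

Section II states the problem and introduces the invariants of the plant. Section III constructs the coordinated iteration. Section IV establishes its rate and shows that no scheme of the same size does essentially better. Section V examines the weak coupling condition and the choice of weights, and gives a version with one local optimization per iteration. Conclusions follow in Section VI, and the longer proofs are in the Appendix.

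## II. Problem description

### A. MPC problem

The plant is

$$x_{k+1}=Ax_k+\sum_{i=1}^M B_iu_k^i,\qquad x_k\in\mathbb R^n,\quad u^i_k\in\Omega_i, \tag{1}$$

where each $\Omega_i$ is compact and convex and has the origin in its interior. The weights $Q,P,R$ are positive definite. After the states are eliminated and the coupled linear constraints are dualized as in [1], the inner problem is

$$\min_{\mathbf u\in\boldsymbol\Omega}\ \mathcal L(\mathbf u)=\mathbf u^TH\mathbf u+b^T\mathbf u,\qquad \boldsymbol\Omega=\prod_i\Omega_i^N. \tag{2}$$

The measured state and the multipliers enter only through $b$, which we treat as arbitrary. The matrix $H$ is given by

$$\|\mathbf u\|_H^2=\mathbf u^TH\mathbf u=\sum_{k=0}^{N-1}\big(x_k^TQx_k+u_k^TRu_k\big)+x_N^TPx_N,\qquad x_0=0. \tag{3}$$

From now on, $\mathbf x$ is always the response to $\mathbf u$ from $x_0=0$. We denote the minimizer of (2) by $\mathbf u^*$ and call $\mathcal L(\mathbf u)-\mathcal L(\mathbf u^*)$ the *gap*.

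The Euclidean norm is written $|\cdot|$ for vectors and $\|\cdot\|$ for sequences. The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on the plant and the weights. Thus $\|\mathbf u\|_H^2\asymp\|\mathbf u\|^2+\|\mathbf x\|^2$.

Blocks always correspond to subsystems. Let $\mathbf u^{[i]}$ be $\mathbf u$ with all blocks but the $i$th set to zero, and let $H_{\rm d}$ be the block-diagonal part of $H$. Then $\mathbf u^TH_{\rm d}\mathbf u=\sum_i\|\mathbf u^{[i]}\|_H^2$ and $H\preceq MH_{\rm d}$. The Jacobi iteration of [1] is

$$\mathbf u^i(j+1)=\arg\min_{\mathbf v^i\in\Omega_i^N}\mathcal L\big(\mathbf u^1(j),\dots,\mathbf v^i,\dots,\mathbf u^M(j)\big), \tag{4}$$

and the weak coupling condition assumed there is

$$\lambda_{\min}(H_{ii})>\sum_{l\ne i}\bar\sigma(H_{il}),\qquad i=1,\dots,M, \tag{5}$$

where $\bar\sigma$ is the largest singular value.

### B. Coordinated schemes

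**Definition 2.1.** A *scheme with $p$ prices and $q$ quantities* is a matrix

$$S=D+F^TF-G^TG\succeq H, \tag{6}$$

where $D\succ0$ is block-diagonal, $F$ has at most $p$ rows, and $G$ has at most $q$ rows. The best condition number of such schemes is

$$\kappa_N(p,q)=\inf\{\kappa:\ S\preceq\kappa H\text{ for some }S\text{ of the form (6)}\}. \tag{7}$$

The matrices may depend on $N$ and on the whole plant. The blocks $D_i$ are the Hessians of the local problems, and the coordinator handles $p+q$ scalars. We show in Section IV that $\kappa_N(p,q)$ is, up to absolute constants, the worst-case number of iterations that the best scheme needs to divide the gap by four.

A symmetric matrix has *type $(p,q)$* if it has at most $p$ positive and at most $q$ negative eigenvalues. The representation in (6) says exactly that $S-D$ has type $(p,q)$. Types add under sums, and they are preserved by limits and by maps $L\mapsto E^TLE$. Simultaneous diagonalization gives one more fact:

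**(T)** If $Y,Z\succ0$, then $Z-Y$ and $Y^{-1}-Z^{-1}$ have the same inertia.

**Remark 2.2.** When no bound is active, the averaged best responses of [2], [3] with equal weights correspond to $S=MH_{\rm d}$, with $p=q=0$. By (T), an additive two-level method with a coarse space of dimension $q$ has type $(0,q)$.

### C. Shared modes

Let $\mathcal R_i=\operatorname{im}[B_i,AB_i,\dots,A^{n-1}B_i]$ be the subspace that subsystem $i$ can reach alone. For $I\subseteq[0,\infty)$, let $X^I$ be the real spectral subspace of $A$ for the eigenvalues with modulus in $I$. A superscript $I$ on a vector denotes the corresponding spectral projection. We write $\mathrm s,\mathrm c,\mathrm u$ for moduli $<1$, $=1$, $>1$, and use superscripts such as ${>}\rho$ in the obvious way. Since $\mathcal R_i$ is $A$-invariant, its projection is $\mathcal R_i^I=\mathcal R_i\cap X^I$. Define

$$\mathcal Y^I=\prod_i\mathcal R_i^I,\qquad \Sigma y=\sum_iy^i,\qquad \mathcal K^I=\{y\in\mathcal Y^I:\Sigma y=0\}.$$

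An element of $\mathcal K^I$ describes actions of different subsystems that cancel in the plant. The map $\mathbf Ay=(Ay^i)_i$ preserves $\mathcal K^I$, and we call its modes on that space *shared*. Let $\nu$ be the size of its largest Jordan block on $\mathcal K^{\rm c}$, with $\nu=0$ if $\mathcal K^{\rm c}=0$.

For a subspace $V\subseteq\mathbb R^n$, put

$$e(V)=\sum_i\dim(V\cap\mathcal R_i).$$

**Definition 2.3.** The pair $(p,q)$ *covers* $X^I$ if some subspace $V\subseteq\Sigma\mathcal Y^I$ satisfies

$$\dim V\le p,\qquad \dim\mathcal K^I+\dim V-e(V)\le q. \tag{8}$$

Let $\Lambda(p,q)$ be the smallest $\rho\ge1$ such that $(p,q)$ covers $X^{>\rho}$.

This minimum exists and is either $1$ or the modulus of an eigenvalue of $A$. The choices $V=\Sigma\mathcal Y^{\rm u}$ and $V=0$ show that $(n,0)$ and $(0,Mn)$ cover $X^{\rm u}$. Hence only finitely many pairs have $\Lambda(p,q)>1$.

## III. The proposed optimization algorithm

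### A. The main algorithm

---

**Algorithm 3.1. Jacobi iteration with prices and quantities**

Given a scheme (6) and $\mathbf u\in\boldsymbol\Omega$, repeat:

1. Evaluate $g=\nabla\mathcal L(\mathbf u)$.
2. **Local level:** for announced $\pi\in\mathbb R^p$ and $\chi\in\mathbb R^q$, subsystem $i$ computes
$$\mathbf d^i(\pi,\chi)=\arg\min_{\mathbf u^i+\mathbf d^i\in\Omega_i^N}\Big\{\big\langle(g+2F^T\pi-2G^T\chi)^i,\mathbf d^i\big\rangle+(\mathbf d^i)^TD_i\mathbf d^i\Big\}. \tag{9}$$
3. **Coordinator:** solve
$$\pi=F\mathbf d(\pi,\chi),\qquad \chi=G\mathbf d(\pi,\chi). \tag{10}$$
4. Replace $\mathbf u$ by $\mathbf u+\mathbf d(\pi,\chi)$.

---

Substituting (10) into the optimality conditions of (9) gives those of the strictly convex problem

$$\min_{\mathbf u+\mathbf d\in\boldsymbol\Omega}\ g^T\mathbf d+\mathbf d^TS\mathbf d. \tag{11}$$

Conversely, the minimizer of (11) yields a solution of (10). So (10) has exactly one solution, and the step taken is the minimizer of (11). This reduction of a low-rank proximal step to a small equation is known [14].

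**Remark 3.2.** The names come from $|F\mathbf d|^2=\max_\pi(2\pi^TF\mathbf d-|\pi|^2)$ and $-|G\mathbf d|^2=\min_\chi(|\chi|^2-2\chi^TG\mathbf d)$, in which $\pi$ is a dual variable and $\chi$ a primal one. Equation (10) is linear if no bound is active. Otherwise it may take several evaluations of (9). Section V-C gives a version that needs only one.

The rest of this section constructs $S$.

### B. Splitting the state

Let $\xi^i$ be the response to the input of subsystem $i$ alone:

$$\xi^i_{k+1}=A\xi^i_k+B_iu^i_k,\qquad \xi_0^i=0. \tag{12}$$

Then $x_k=\Sigma\xi_k$ and $\mathbf u^TH_{\rm d}\mathbf u\asymp\|\mathbf u\|^2+\|\xi\|^2$. We use three elementary facts.

First, the stable modes can be solved forward from time $0$ and the unstable modes backward from time $N$. Both kernels are summable, so for $\rho\ge1$

$$\|\mathbf x^{\rm s}\|\lesssim\|\mathbf u\|,\qquad \|\mathbf x^{>\rho}\|\lesssim\|\mathbf u\|+|x_N^{>\rho}|. \tag{13}$$

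The same holds for each $\xi^i$.

Second, write $\xi_k^I=\eta_k+\zeta_k$ in $\mathcal Y^I$, with $\eta_k\in\mathcal K^I$ and $\zeta_k\perp\mathcal K^I$. The map $\Sigma$ is injective on the orthogonal complement of $\mathcal K^I$, and $\mathcal K^I$ is invariant. Projecting (12) onto $\mathcal K^I$ therefore gives

$$|\zeta_k|\lesssim|x_k|,\qquad \eta_{k+1}=\mathbf A\eta_k+w_k,\qquad w_k\in\mathcal K^I,\quad |w_k|\lesssim|x_k|+|u_k|. \tag{14}$$

Third, fix a block-diagonal linear map $E$ that assigns to $y\in\prod_i\mathcal R_i$ an input supported on $\{0,\dots,n-1\}$ with $\xi_n=y$. For $N\ge n$,

$$\|Ey\|_H^2=h(y)+(\Sigma y)^TW_N(\Sigma y), \tag{15}$$

where $h$ is a nonnegative quadratic form independent of $N$, and

$$W_N=\sum_{k=0}^{N-n-1}(A^k)^TQA^k+(A^{N-n})^TPA^{N-n}.$$

### C. Unstable modes

Let $V$ satisfy (8), and let $\Pi$ be the orthogonal projection onto $V^\perp$. Let $\mathcal K_V$ be the kernel of $\Sigma$ on $\prod_i\Pi\mathcal R_i^I$. This product has dimension $\dim\mathcal Y^I-e(V)$, and its image has dimension $\dim\Sigma\mathcal Y^I-\dim V$. Hence

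$$\dim\mathcal K_V=\dim\mathcal K^I+\dim V-e(V)\le q.$$

Write $\Pi_{\mathcal U}$ for the orthogonal projection onto a subspace $\mathcal U$. For $y\in\mathcal Y^I$ and $z=(\Pi y^i)_i$, define

$$\Phi_V(y)=\sum_i|\Pi y^i|^2+|\Pi_V\Sigma y|^2-|\Pi_{\mathcal K_V}z|^2. \tag{16}$$

The first term is block-diagonal, the second has rank at most $p$, and the third has rank at most $q$. The first and third together equal $\operatorname{dist}(z,\mathcal K_V)^2\asymp|\Sigma z|^2=|\Pi\Sigma y|^2$. Therefore

$$\Phi_V(y)\asymp|\Sigma y|^2.$$

The constants depend on $V$, but only finitely many subspaces $V$ will be used.

### D. Modes on the unit circle

Divide $\{1,\dots,N\}$ into at most $J$ intervals of length at most $\ell=\lceil N/J\rceil$. Let $\mathcal Z$ be the space of $\mathcal K^{\rm c}$-valued sequences that satisfy $z_{k+1}=\mathbf Az_k$ inside each interval. Let $\mathcal V$ be the analogous space of $X^{\rm c}$-valued sequences for $A$. Then $\dim\mathcal Z\le JMn$, $\dim\mathcal V\le Jn$, and $\mathcal Z\subseteq\mathcal V^M$.

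On $\mathcal K^{\rm c}$ we have $\sum_{k<\ell}\|\mathbf A^k\|\lesssim\ell^\nu$. Apply Young's convolution inequality to (14), first on the whole horizon and then on each interval. In the second case, compare $\eta$ with the free trajectory that agrees with it at the start of the interval. This gives

$$\|\xi^{\rm c}\|\lesssim N^\nu\|\mathbf u\|_H,\qquad \operatorname{dist}(\xi^{\rm c},\mathcal Z)\lesssim\ell^\nu\|\mathbf u\|_H. \tag{17}$$

Consider three quadratic forms in $\mathbf u$:

$$\begin{aligned}
\Psi_0&=\|\xi^{\rm c}\|^2,\\
\Psi_-&=\|\xi^{\rm c}\|^2-\|\Pi_{\mathcal Z}\xi^{\rm c}\|^2=\operatorname{dist}(\xi^{\rm c},\mathcal Z)^2,\\
\Psi_+&=\sum_i\operatorname{dist}(\xi^{i,\rm c},\mathcal V)^2+\|\Pi_{\mathcal V}\mathbf x^{\rm c}\|^2.
\end{aligned}$$

They use no coordination, at most $JMn$ quantities, and at most $Jn$ prices, respectively.

Each form is at least $\|\mathbf x^{\rm c}\|^2/M$. For $\Psi_-$ this holds because $\Sigma$ annihilates $\mathcal Z$. For $\Psi_+$ it follows from $\operatorname{dist}(\mathbf x^{\rm c},\mathcal V)\le\sum_i\operatorname{dist}(\xi^{i,\rm c},\mathcal V)$. Also, $\mathcal Z\subseteq\mathcal V^M$ gives $\Psi_+\le\Psi_-+\|\mathbf x^{\rm c}\|^2$. By (17),

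$$\Psi_0\lesssim N^{2\nu}\|\mathbf u\|_H^2,\qquad \Psi_\pm\lesssim\ell^{2\nu}\|\mathbf u\|_H^2. \tag{18}$$

### E. Determining $S$

Put $\Lambda=\Lambda(p,q)$ and

$$\mathbf u^TS\mathbf u=C\big(\|\mathbf u\|^2+\Phi_V(\xi_N^{>\Lambda})+\Psi\big), \tag{19}$$

with the following choices.

1. If $\Lambda>1$, take $V$ from (8) for $X^{>\Lambda}$, and $\Psi=\|\xi^{\le\Lambda}\|^2$.
2. If $\Lambda=1$ and $p+q\le4Mn$, take $V$ from (8) for $X^{\rm u}$, and $\Psi=\Psi_0$.
3. If $\Lambda=1$ and $p+q>4Mn$, put $J=\lfloor\max(p,q)/(Mn)\rfloor-1$. If $p\ge q$, take $V=\Sigma\mathcal Y^{\rm u}$ and $\Psi=\Psi_+$. Otherwise take $V=0$ and $\Psi=\Psi_-$.

In every case (19) uses at most $p$ prices and $q$ quantities, and its block-diagonal part is positive definite. By (13) and the lower bounds on $\Phi_V$ and $\Psi$, there is a constant $C$, independent of $N,p,q$, for which $S\succeq H$.

## IV. Properties of the algorithm

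### A. Feasible iterates and convergence

**Proposition 4.1.** If $H\preceq S\preceq\kappa H$, the iterates of Algorithm 3.1 lie in $\boldsymbol\Omega$, and each iteration multiplies the gap by at most $1-1/\kappa$.

**Proof:** Feasibility follows from (11). Let $\mathbf d=\mathbf u^*-\mathbf u$. The step $\mathbf d/\kappa$ is admissible in (11), so the new cost is at most

$$\mathcal L(\mathbf u)+\frac{g^T\mathbf d}{\kappa}+\frac{\mathbf d^TS\mathbf d}{\kappa^2}\le\mathcal L(\mathbf u)+\frac{g^T\mathbf d+\|\mathbf d\|_H^2}{\kappa}.$$

The last numerator equals $\mathcal L(\mathbf u^*)-\mathcal L(\mathbf u)$. $\square$

### B. The optimal rate

Our main result covers every plant and every size of the coordinator.

**Theorem 4.2.** Let $\Lambda=\Lambda(p,q)$.

(a) If $\Lambda>1$, then

$$N^{-2(n-1)}\Lambda^{2N}\lesssim\kappa_N(p,q)\lesssim N^{2(n-1)}\Lambda^{2N}. \tag{20}$$

If $A$ is diagonalizable, the powers of $N$ can be omitted.

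(b) If $\Lambda=1$, then

$$\kappa_N(p,q)\asymp\Big(1+\frac{N}{1+p+q}\Big)^{2\nu}. \tag{21}$$

The constants do not depend on $N,p,q$, and the scheme (19) attains the upper bounds.

**Proof:** In all cases $\|\mathbf u\|^2+\Phi_V(\xi_N^{>\Lambda})\lesssim\|\mathbf u\|_H^2$, so for the upper bounds it remains to estimate $\Psi$.

In case 1 of Section III-E, Young's inequality gives

$$\|\xi^{\le\Lambda}\|\lesssim\sum_{k<N}\big\|A^k|_{X^{\le\Lambda}}\big\|\,\|\mathbf u\|\lesssim N^{n-1}\Lambda^N\|\mathbf u\|,$$

without the factor $N^{n-1}$ if $A$ is diagonalizable. In case 2, $p+q$ is bounded and (18) applies. In case 3, $J\ge(p+q)/(6Mn)$, so $\ell\lesssim1+N/(1+p+q)$ and (18) applies again.

The lower bounds are proved in Appendices A and B. $\square$

### C. The smallest coordinator

**Corollary 4.3.** For fixed $p$ and $q$, $\kappa_N(p,q)$ is bounded in $N$ if and only if $\mathcal K^{\rm c}=0$ and $(p,q)$ covers $X^{\rm u}$. If $\mathcal K^{\rm c}=0$, the smallest sufficient numbers of variables are as follows.

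| Coordinator | Smallest number of variables |
|---|---|
| Quantities only | $\dim\mathcal K^{\rm u}=\sum_i\dim\mathcal R_i^{\rm u}-\dim\sum_i\mathcal R_i^{\rm u}$ |
| Prices only | $\dim\mathcal S$, where $\mathcal S=\bigcap_i\sum_{l\ne i}\mathcal R_l^{\rm u}$ |
| Both | $\dim\mathcal K^{\rm u}-\max_{V\subseteq\Sigma\mathcal Y^{\rm u}}\big(e(V)-2\dim V\big)$ |

**Proof:** The criterion follows from Theorem 4.2, and the first and third rows follow from (8).

For the second row we need the smallest $V$ with $\mathcal K_V=0$. This condition says that, for $y\in\mathcal Y^{\rm u}$, $\Sigma y\in V$ implies $y^i\in V$ for all $i$. Applying it to $y\in\mathcal K^{\rm u}$ shows that $V$ contains

$$\mathcal S'=\sum_i\Big(\mathcal R_i^{\rm u}\cap\sum_{l\ne i}\mathcal R_l^{\rm u}\Big)\subseteq\mathcal S.$$

Conversely, if $\Sigma y\in\mathcal S$, then $y^i=\Sigma y-\sum_{l\neq i}y^l$ lies in $\sum_{l\ne i}\mathcal R_l^{\rm u}$, and hence in $\mathcal S'$. So $\mathcal S=\mathcal S'$, and $V=\mathcal S$ satisfies the condition. $\square$

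The space $\mathcal S$ consists of the unstable states that remain reachable whichever single subsystem loses its actuators. The number of prices thus equals the dimension of the redundantly actuated unstable dynamics.

**Remark 4.4.** Suppose that $M\ge2$ and every subsystem can reach all of $X^{\rm u}$, which has dimension $n_{\rm u}$. Then (8) reduces to

$$(M-1)p+q\ge(M-1)n_{\rm u},$$

so $n_{\rm u}$ prices suffice. If the local Hessians of (4) are kept, that is, $D=H_{\rm d}$, any correction needs rank at least $(M-1)n_{\rm u}$. Indeed, a correction of smaller rank annihilates a nonzero vector of $E\mathcal K^{\rm u}$. On that space $\mathbf u^TH_{\rm d}\mathbf u/\|\mathbf u\|_H^2\to\infty$ uniformly, by (15).

**Remark 4.5.** Mixing the two kinds of variables can save arbitrarily much. Let $A=2I$ on $\mathbb R\times\mathbb R^m$. Let $m+1$ single-input subsystems act on the first factor. Let $m+1$ others act on the second factor, along its unit vectors and their sum. Prices alone or quantities alone require $m+1$ variables. With $V=\mathbb R\times\{0\}$, one price and one quantity suffice.

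**Remark 4.6.** If $A=2I$ and the $B_i$ are the columns of the incidence matrix of a graph, the third row of the table is the hybrid rank of that graph. This is the least number of voltages and currents needed in mixed circuit analysis [12], [13].

### D. Switching between schemes

The next result converts $\kappa_N$ into a lower bound on iterations. It also shows that spreading the variables over several schemes does not reduce the total needed.

**Proposition 4.7.** Let $S_1,\dots,S_m$ be schemes with $p$ prices and $q$ quantities in total, and let $b=0$. There is a feasible starting point from which Algorithm 3.1, using these schemes in any order, needs at least $\kappa_N(p,q)/(4m)$ iterations to divide the gap by four. The initial gap can be chosen independent of $N$.

**Proof:** Put $\bar S=(\frac1m\sum_lS_l^{-1})^{-1}\succeq H$, and define $\bar D$ in the same way from the block-diagonal parts. By (T), applied to each $S_l$ and then to $\bar S$, the difference $\bar S-\bar D$ has type $(p,q)$. Hence $\bar S^{-1}H$ has an eigenvector $\mathbf v$ with eigenvalue at most $1/\kappa_N$.

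In the $H$-inner product, the operators $T_l=S_l^{-1}H$ are self-adjoint with spectrum in $[0,1]$. Their mean is $\bar S^{-1}H$, so

$$\langle\mathbf v,T_l\mathbf v\rangle_H\le(m/\kappa_N)\|\mathbf v\|_H^2.$$

Scale $\mathbf v$ so that $\boldsymbol\Omega$ contains the $H$-ball of radius $\|\mathbf v\|_H$. Since $H\succeq\lambda_{\min}(R)I$, this radius can be independent of $N$. Starting from $\mathbf u(0)=\mathbf v$, the unconstrained steps stay in the ball, so $\mathbf u(j+1)=(I-T_{l_j})\mathbf u(j)$. Moreover,

$$\langle\mathbf u(j),T_{l_j}\mathbf u(j)\rangle_H\le\|\mathbf u(j)\|_H^2-\|\mathbf u(j+1)\|_H^2.$$

Two applications of the Cauchy–Schwarz inequality now give

$$\langle\mathbf v,\mathbf v-\mathbf u(t)\rangle_H=\sum_{j<t}\langle\mathbf v,T_{l_j}\mathbf u(j)\rangle_H\le\sqrt{tm/\kappa_N}\,\|\mathbf v\|_H^2.$$

If $\|\mathbf u(t)\|_H\le\|\mathbf v\|_H/2$, the left side is at least $\|\mathbf v\|_H^2/2$, and the claim follows. $\square$

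## V. Realization of the assumptions

### A. The weak coupling condition

**Lemma 5.1.** If (5) holds for infinitely many $N$, then $\mathcal K^{\ge1}=0$. That is, the subspaces $\mathcal R_i^{\ge1}$ are linearly independent.

**Proof:** An input supported on the last time step shows that $\lambda_{\min}(H_{ii})\lesssim1$. So (5) implies $\|H-H_{\rm d}\|\lesssim1$. Since $H\succeq\lambda_{\min}(R)I$, it follows that $H\preceq MH_{\rm d}\preceq CH$ with $C$ independent of $N$. Thus $\kappa_N(0,0)$ is bounded along a subsequence, and Theorem 4.2 gives $\mathcal K^{\rm u}=0$ and $\nu=0$. $\square$

### B. Choosing the weights

Condition (5) is only sufficient, so we also ask when (4) converges at all.

The map (4) is the $H_{\rm d}$-orthogonal projection of $\mathbf u-H_{\rm d}^{-1}(H\mathbf u+b/2)$ onto $\boldsymbol\Omega$. It is therefore a contraction if $H\prec2H_{\rm d}$.

Suppose instead that $\mathbf v^TH\mathbf v>2\mathbf v^TH_{\rm d}\mathbf v$, with $\pm\mathbf v\in\boldsymbol\Omega$, and let $b=0$. Consider the usual two-step energy of a symmetric parallel iteration,

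$$\mathcal E(\mathbf u,\mathbf u')=\mathbf u^TH_{\rm d}\mathbf u+\mathbf u'^TH_{\rm d}\mathbf u'+2\mathbf u^T(H-H_{\rm d})\mathbf u'.$$

It is symmetric, and $\mathbf u(j+1)$ minimizes $\mathcal E(\mathbf u(j),\cdot)$ over $\boldsymbol\Omega$. Starting from $\mathbf v$, we get $\mathcal E(\mathbf u(j),\mathbf u(j+1))\le\mathcal E(\mathbf v,-\mathbf v)<0$ for all $j$. So the iterates do not converge to $\mathbf u^*=0$.

The relevant invariant is

$$\omega=\max\Big\{1,\ \max_{0\ne V\subseteq X^{\ge1}}\frac{e(V)}{\dim V}\Big\}.$$

**Theorem 5.2.** For all weights,

$$\liminf_{N\to\infty}\lambda_{\max}(H_{\rm d}^{-1}H)\ge\omega.$$

For every $s>\omega$, there are weights $Q=P\succ0$ and $R=rI$ such that $H\preceq sH_{\rm d}$ for all $N$.

Consequently, if $\omega>2$, then for any weights and every sufficiently long horizon, (4) fails to converge for some data. If $\omega<2$, suitable weights make it converge at every horizon.

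The proof is in Appendix C. The weights $Q$ and $P$ constructed there need not be block-diagonal. The negative statement includes the block-diagonal weights of [1].

**Remark 5.3.** For $0<\epsilon\le1$, consider

$$x^1_{k+1}=2x^1_k+\epsilon(x^2_k+x^3_k)+u^1_k,\qquad x^2_{k+1}=u^2_k,\qquad x^3_{k+1}=u^3_k,$$

with $Q=R=I$ and $P=\operatorname{diag}(6,14,14)$. The decentralized gain $K=\operatorname{diag}(-2,0,0)$ is stabilizing and satisfies

$$(A+BK)^TP(A+BK)+Q+K^TRK\prec P.$$

Nevertheless $\omega=3$ for every $\epsilon$. Take $u_0^2=u_0^3=1$ and $u_1^1=\epsilon$, with all other inputs zero. Then

$$\|\mathbf u\|_H^2=4+\epsilon^2+9\epsilon^2\Gamma,\qquad \mathbf u^TH_{\rm d}\mathbf u=4+\epsilon^2+3\epsilon^2\Gamma,$$

for a number $\Gamma\ge4^{N-2}$. So (4) fails as soon as $N\ge3+\log_2(1/\epsilon)$. Damping restores convergence, but $\kappa_N(0,0)\asymp4^N$. A single price gives a rate independent of $N$.

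### C. One local optimization per iteration

Assume $\mathcal K^{\rm c}=0$. Choose $\delta>0$ such that $\prod_i\Omega_i$ contains the ball of radius $2\delta$ about the origin. In the following version the coordinator acts as one additional subsystem with $\dim\mathcal K^{\rm u}$ variables, and (10) is not needed.

---

**Algorithm 5.4. Jacobi iteration with an additional player**

Given $\mathbf u\in\boldsymbol\Omega$, repeat:

1. Find the first window $\{an,\dots,an+n-1\}$ in the horizon, $a=0,1,\dots$, on which $|u_k|\le\delta$. Let $\mathcal C$ be the space $E\mathcal K^{\rm u}$ delayed by $an$ steps. If there is no such window, let $\mathcal C=0$.
2. In parallel, each subsystem minimizes $\mathcal L$ over its own block as in (4), and the coordinator minimizes $\mathcal L$ over $(\mathbf u+\mathcal C)\cap\boldsymbol\Omega$.
3. Replace $\mathbf u$ by the mean of the $M+1$ resulting points.

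---

**Proposition 5.5.** For every $\beta>0$ there is $\theta>0$, independent of $N$ and $b$, with the following property. If the starting point has squared norm and gap at most $\beta$, then every iteration of Algorithm 5.4 is feasible and multiplies the gap by at most $1-\theta$.

The proof, in Appendix D, follows the stable decomposition argument for subspace correction methods [15]. The point specific to MPC is that the compensation can be placed in an early window where no input is saturated.

## VI. Conclusions

We have found the smallest coordinator that makes parallel input updates converge at a horizon-independent rate, and the best rate for every other size. Shared unstable modes cause an exponential slowdown that finitely many variables remove. Shared modes on the unit circle cause only a polynomial slowdown, but removing it takes a number of variables proportional to the horizon.

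The lower bounds concern the schemes of Definition 2.1 and switching among them. They do not cover Krylov or momentum acceleration. The constants depend on the plant, and the outer dual loop of [1] has not been analyzed. The boundary case $\omega=2$ of Theorem 5.2 and its positive part for block-diagonal weights remain open.

## References

[1] M. D. Doan, T. Keviczky, and B. De Schutter, "A distributed optimization-based approach for hierarchical model predictive control of large-scale systems with coupled dynamics and constraints," extended version of the CDC-ECC 2011 paper, arXiv, Sept. 2011.

[2] A. Venkat, I. Hiskens, J. Rawlings, and S. Wright, "Distributed MPC strategies with application to power system automatic generation control," *IEEE Trans. Control Systems Technology*, vol. 16, 2008.

[3] B. Stewart, A. Venkat, J. Rawlings, S. Wright, and G. Pannocchia, "Cooperative distributed model predictive control," *Systems & Control Letters*, vol. 59, 2010.

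[4] O. Rojas and G. Goodwin, "On the asymptotic properties of the Hessian in discrete-time linear quadratic control," *American Control Conference*, 2004.

[5] I. McInerney, E. Kerrigan, and G. Constantinides, "Horizon-independent preconditioner design for linear predictive control," arXiv:2010.08572.

[6] J. Rossiter, B. Kouvaritakis, and M. Rice, "A numerically robust state-space approach to stable-predictive control strategies," *Automatica*, vol. 34, 1998.

[7] H. Kong, S. Longo, G. Pannocchia, E. Siampis, and L. Samaranayake, "A divide and conquer approach to cooperative distributed model predictive control," arXiv:1706.05825.

[8] J. Demmel, "Nearly optimal block-Jacobi preconditioning," *SIAM J. Matrix Anal. Appl.*, vol. 44, 2023.

[9] C. Greif and J. Varah, "Minimizing the condition number for small rank modifications," *SIAM J. Matrix Anal. Appl.*, vol. 29, 2006.

[10] N. Spillane, V. Dolean, P. Hauret, F. Nataf, C. Pechstein, and R. Scheichl, "Abstract robust coarse spaces for systems of PDEs via generalized eigenproblems in the overlaps," *Numer. Math.*, vol. 126, 2014.

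[11] R. Li and Y. Saad, "Low-rank correction methods for algebraic domain decomposition preconditioners," arXiv:1505.04341.

[12] G. Kishi and Y. Kajitani, "Maximally distant trees and principal partition of a linear graph," *IEEE Trans. Circuit Theory*, vol. 16, 1969.

[13] T. Ohtsuki, Y. Ishizaki, and H. Watanabe, "Topological degrees of freedom and mixed analysis of electrical networks," *IEEE Trans. Circuit Theory*, vol. 17, 1970.

[14] S. Becker, J. Fadili, and P. Ochs, "On quasi-Newton forward-backward splitting: Proximal calculus and convergence," *SIAM J. Optim.*, vol. 29, 2019.

[15] X.-C. Tai, "Rate of convergence for some constraint decomposition methods for nonlinear variational inequalities," *Numer. Math.*, vol. 93, 2003.

[16] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. System Sci.*, vol. 65, 2002.

[17] J. Bennett, A. Carbery, M. Christ, and T. Tao, "The Brascamp–Lieb inequalities: Finiteness, structure and extremals," *Geom. Funct. Anal.*, vol. 17, 2008.

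## VII. Appendix

### A. Proof of the lower bound in (20)

The idea is to extract a subspace satisfying (8) from any sequence of schemes that beats the bound.

Write $\mathcal Y=\mathcal Y^{\ge\Lambda}$ and $\mathcal K=\mathcal K^{\ge\Lambda}$, and restrict $E$ to $\mathcal Y$. For $\rho$ slightly below $\Lambda$ we have $X^{>\rho}=X^{\ge\Lambda}$. By the minimality of $\Lambda$, the pair $(p,q)$ does not cover $X^{\ge\Lambda}$.

On $X^{\ge\Lambda}$ we have $\|A^{-k}\|\lesssim(1+k)^{n-1}\Lambda^{-k}$. Also, $|\Sigma y|\gtrsim\operatorname{dist}(y,\mathcal K)$. For $N\ge n$, (15) therefore gives

$$E^THE\succeq t_N(I-\Pi_{\mathcal K}),\qquad \|Ey\|_H^2\lesssim|y|^2\quad(y\in\mathcal K), \tag{22}$$

with $t_N\asymp N^{-2(n-1)}\Lambda^{2N}$. If $A$ is diagonalizable, we may take $t_N\asymp\Lambda^{2N}$.

Suppose that $\inf_N\kappa_N(p,q)/t_N=0$. Along a sequence $N\to\infty$ there are then schemes with $H\preceq S\preceq\kappa H$ and $\kappa/t_N\to0$. Put $\tau=\sqrt{\kappa t_N}$, so that $\kappa/\tau\to0$ and $t_N/\tau\to\infty$. On the fixed space $\mathcal Y$, define

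$$Y=(I+E^TDE/\tau)^{-1},\qquad Z=(I+E^TSE/\tau)^{-1}.$$

Both lie between $0$ and $I$, and $Y$ is block-diagonal. By (T), $Y-Z$ has type $(p,q)$. Pass to a subsequence on which $Y\to Y_\infty$ and $Z\to Z_\infty$.

The first part of (22) and $S\succeq H$ give $0\preceq Z_\infty\preceq\Pi_{\mathcal K}$. The second part, together with $Z\succeq I-E^TSE/\tau$ and $S\preceq\kappa H$, gives $y^TZ_\infty y\ge|y|^2$ on $\mathcal K$. Hence $Z_\infty=\Pi_{\mathcal K}$, and $Y_\infty-\Pi_{\mathcal K}$ has type $(p,q)$.

Let $\mathcal W=\ker(I-Y_\infty)$. Since $Y_\infty$ is block-diagonal, $\mathcal W=\prod_i\mathcal W_i$ with $\mathcal W_i\subseteq\mathcal R_i^{\ge\Lambda}$. We restrict the quadratic form of $Y_\infty-\Pi_{\mathcal K}$ to two subspaces.

- On $\mathcal W$ it equals $\operatorname{dist}(y,\mathcal K)^2$. This is nonnegative and vanishes exactly on $\mathcal W\cap\mathcal K$.
- On $\mathcal K$ it equals $-y^T(I-Y_\infty)y$. This is nonpositive and vanishes exactly on $\mathcal W\cap\mathcal K$.

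It follows that

$$\dim\mathcal W-\dim(\mathcal W\cap\mathcal K)\le p,\qquad \dim\mathcal K-\dim(\mathcal W\cap\mathcal K)\le q.$$

Take $V=\Sigma\mathcal W$. The first inequality says that $\dim V\le p$. Since $\mathcal W_i\subseteq V\cap\mathcal R_i$, we have $e(V)\ge\dim\mathcal W$, and so

$$\dim\mathcal K+\dim V-e(V)\le\dim\mathcal K-\dim(\mathcal W\cap\mathcal K)\le q.$$

Thus $(p,q)$ covers $X^{\ge\Lambda}$, a contradiction. The constant is uniform because only finitely many pairs have $\Lambda>1$. $\square$

### B. Proof of the lower bound in (21)

Put $J=M(p+q)+1$ and $\ell=\lfloor N/J\rfloor$. Since $\kappa_N\ge1$, we may assume that $\nu\ge1$ and that $\ell$ exceeds a constant depending on the plant. It suffices to show $\kappa_N\gtrsim\ell^{2\nu}$.

*1) A slow input of length $\ell$.* Choose $\lambda$ with $|\lambda|=1$ and $y$ in the complexification of $\mathcal K^{\rm c}$ such that

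$$(\mathbf A-\lambda)^\nu y=0,\qquad(\mathbf A-\lambda)^{\nu-1}y\ne0.$$

Apply the input $Ey$ on the infinite time axis, and use generating functions $\hat u(z)=\sum_ku_kz^k$. Both $\hat u$ and $\hat x$ are polynomials of degree less than $n$, since $\Sigma y=0$. The function $\hat\xi$ is such a polynomial plus

$$z^n\sum_{j<\nu}\frac{z^j(\mathbf A-\lambda)^jy}{(1-\lambda z)^{j+1}}.$$

So $\varphi=(1-\lambda z)^\nu\hat\xi$ is a polynomial of degree less than $n+\nu$, and $\varphi(\bar\lambda)\ne0$.

Let $m=\lfloor(\ell-n)/(\nu+1)\rfloor\asymp\ell$ and $\sigma(z)=\sum_{k<m}(\lambda z)^k$. Multiply the input by

$$\psi=(1-\lambda z)^\nu\sigma^{\nu+1}=(1-\lambda^mz^m)^\nu\sigma.$$

By time invariance, the new input, state and individual responses are $\psi\hat u$, $\psi\hat x$ and $\sigma^{\nu+1}\varphi$. All three have degree less than $\ell$.

The coefficients of $\psi$ have squared norm at most $4^\nu m$, so $\|\mathbf u\|^2+\|\mathbf x\|^2\lesssim m$. On the arc $z=\bar\lambda e^{\mathrm i\vartheta}$, $|\vartheta|\le1/m$, we have $|\sigma|\ge m\cos1$. For large $m$ we also have $|\varphi|\ge|\varphi(\bar\lambda)|/2$ there. Parseval's identity gives $\|\xi\|^2\gtrsim m^{2\nu+1}$. Taking the real or the imaginary part yields a nonzero real input with

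$$\|\xi\|^2\gtrsim\ell^{2\nu}\big(\|\mathbf u\|^2+\|\mathbf x\|^2\big).$$

*2) Counting dimensions.* Delay this input by $0,\ell,\dots,(J-1)\ell$ steps. The resulting triples $(\mathbf u,\mathbf x,\xi)$ have disjoint supports inside the horizon. So the inputs span a $J$-dimensional space on which

$$\mathbf u^TH_{\rm d}\mathbf u\gtrsim\ell^{2\nu}\|\mathbf u\|_H^2.$$

Let $S$ be any scheme with $S\preceq\kappa H$. The equations $(S-D)\mathbf u^{[i]}=0$, $i=1,\dots,M$, impose at most $M(p+q)<J$ linear conditions. Hence some nonzero $\mathbf u$ in our space satisfies them. For this $\mathbf u$,

$$\mathbf u^TH_{\rm d}\mathbf u\le\sum_i(\mathbf u^{[i]})^TS\mathbf u^{[i]}=\mathbf u^TD\mathbf u=\mathbf u^TS\mathbf u\le\kappa\|\mathbf u\|_H^2.$$

Therefore $\kappa\gtrsim\ell^{2\nu}$. $\square$

### C. Proof of the result on weights (Theorem 5.2)

We use the following observation. Given an inner product and subspaces $U_i$ with orthogonal projections $\Pi_i$, the summation map on $\prod_iU_i$ satisfies $\Sigma\Sigma^*=\sum_i\Pi_i$. Its squared norm is therefore $\lambda_{\max}(\sum_i\Pi_i)$.

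*1) Lower bound.* Inputs with a single nonzero block give the bound $1$. Suppose $\omega>1$, and let $V$ attain it. For each nonzero $v\in X^{\ge1}$, the partial sums of $\sum_k|A^kv|^2$ increase to infinity. By compactness of the unit sphere they do so uniformly. So the smallest eigenvalue of $W_N$ on $X^{\ge1}$ tends to infinity.

Use the inner product $W_N$ on $V$, with $U_i=V\cap\mathcal R_i$. The operator $\sum_i\Pi_i$ has trace $e(V)$, so it has an eigenvalue at least $\omega$. Hence there is $y\in\prod_iU_i$ with

$$\sum_i(y^i)^TW_Ny^i=1,\qquad(\Sigma y)^TW_N(\Sigma y)\ge\omega.$$

Moreover $|y|\to0$ as $N\to\infty$. By (15), $\mathbf u=Ey$ satisfies $\|\mathbf u\|_H^2\ge\omega$ and $\mathbf u^TH_{\rm d}\mathbf u=1+o(1)$.

*2) An inner product with $\sum_i\Pi_i\preceq sI$.* This step is a variant of the scaling arguments in [16], [17]. Identify $X^{\ge1}$ with $\mathbb R^d$, and let the columns of $C_i$ be a basis of $\mathcal R_i^{\ge1}$, omitting zero subspaces. On $0\prec Y\preceq I$, consider

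$$f(Y)=s\log\det Y-\sum_i\log\det(C_i^TYC_i).$$

We claim that $f$ attains its maximum. Take a sequence of matrices $Y$ with eigenvalues $a_1\le\dots\le a_d\le a_{d+1}:=1$ and $a_1\to0$. Pass to a subsequence on which the corresponding orthonormal eigenbases converge, and let $V_j$ be the span of the first $j$ limit vectors.

Let $J_i$ be the set of indices $j$ at which $\dim(V_j\cap\mathcal R_i)$ increases. By echelon form, the minor of $C_i$ with rows $J_i$ is nonzero in the limit basis. In the converging bases it is therefore eventually bounded away from zero. The Cauchy–Binet formula gives $\det(C_i^TYC_i)\ge c\prod_{j\in J_i}a_j$ with $c>0$. Summation by parts now yields

$$f(Y)\le C+\sum_{j=1}^d\big(sj-e(V_j)\big)(\log a_j-\log a_{j+1})\le C+(s-\omega)\log a_1\to-\infty.$$

So a maximizing sequence cannot degenerate, which proves the claim.

At a maximizer $Y$, every negative semidefinite direction is feasible. Hence

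$$\nabla f(Y)=sY^{-1}-\sum_iC_i(C_i^TYC_i)^{-1}C_i^T\succeq0.$$

This says that $\sum_i\Pi_i\preceq sI$ in the inner product $Y$. By the observation, $|\Sigma y|_Y^2\le s\sum_i|y^i|_Y^2$ on $\mathcal Y^{\ge1}$.

*3) The weights.* Extend $Y$ to an inner product $Q$ on $\mathbb R^n$ in which $X^{\rm s}\perp X^{\ge1}$. Take $P=Q$ and $R=rI$. By (13), there is a constant $C$ independent of $N$ and $r$ such that

$$\|\mathbf u\|_H^2\le(r+C)\|\mathbf u\|^2+s\sum_i\sum_{k=1}^N|\xi_k^{i,\ge1}|_Q^2.$$

Since $s>1$, we can choose $r$ with $r+C\le sr$. The right side is then at most $s\,\mathbf u^TH_{\rm d}\mathbf u$. $\square$

### D. Proof of the convergence of Algorithm 5.4 (Proposition 5.5)

In this proof, constants may also depend on $\beta$ and $\delta$.

By convexity, the iterates are feasible and the gap does not increase. The optimality condition at $\mathbf u^*$ shows that the gap is at least $\|\mathbf u-\mathbf u^*\|_H^2$. Hence every iterate satisfies $\|\mathbf u-\mathbf u^*\|_H\lesssim1$ and $\|\mathbf u\|\lesssim1$. In particular, only a bounded number of time steps have $|u_k|>\delta$. So either the window exists and $a\lesssim1$, or there is no window and $N\lesssim1$.

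Let $\mathbf d=\mathbf u^*-\mathbf u$. We claim that some $\mathbf c\in\mathcal C$ satisfies

$$\|\mathbf c\|_H^2+(\mathbf d-\mathbf c)^TH_{\rm d}(\mathbf d-\mathbf c)\le C\|\mathbf d\|_H^2. \tag{23}$$

If there is no window, $N$ is bounded and $\mathbf c=0$ will do. Otherwise, apply (14) to the unstable part of the response to $\mathbf d$. This gives $\eta_N=\mathbf A^N\bar w$, where

$$\bar w=\sum_{k<N}\mathbf A^{-k-1}w_k\in\mathcal K^{\rm u},\qquad|\bar w|\lesssim\|\mathbf d\|_H.$$

Let $\mathbf c$ be $E\mathbf A^{an+n}\bar w$ delayed by $an$ steps. Its state response vanishes after the window, so $\|\mathbf c\|_H\lesssim\|\mathbf d\|_H$. Its individual responses at time $N$ equal $\eta_N$.

The individual responses to $\mathbf d-\mathbf c$ therefore satisfy $|\xi_N^{\rm u}|=|\zeta_N|\lesssim\|\mathbf d\|_H$. Now (13), and (17) with $\nu=0$, give $\|\xi\|\lesssim\|\mathbf d\|_H$. This proves (23).

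Put $\mathbf d_0=\mathbf c$ and $\mathbf d_i=(\mathbf d-\mathbf c)^{[i]}$ for $i=1,\dots,M$. These directions sum to $\mathbf d$. Since $\|\mathbf c\|\lesssim1$, there is a constant $0<\tau\le\min(1/2,1/C)$ with $2\tau\|\mathbf c\|\le\delta$. By the choice of the window, $\mathbf u+\tau\mathbf d_0$ is feasible, and so is

$$\mathbf u+\tau\mathbf d_i=\tfrac12\big(\mathbf u+2\tau\mathbf d^{[i]}\big)+\tfrac12\big(\mathbf u-2\tau\mathbf c^{[i]}\big).$$

Each of the $M+1$ minimizations does at least as well as the corresponding trial point. By convexity and (23), the new cost is at most

$$\mathcal L(\mathbf u)+\frac{\tau\nabla\mathcal L(\mathbf u)^T\mathbf d+\tau^2C\|\mathbf d\|_H^2}{M+1}\le\mathcal L(\mathbf u)-\frac{\tau}{M+1}\big(\mathcal L(\mathbf u)-\mathcal L(\mathbf u^*)\big).$$

The proposition follows with $\theta=\tau/(M+1)$. $\square$
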